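# Blind Approximation of Convex Sets That Slip

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An unknown convex object in the unit ball of $R^n$, with $n$ fixed, is probed by tangent lines or hyperplanes. Before every probing it undergoes an unknown rigid motion, which displaces no point of the ball carried with it by more than a small known amount $d$. We ask how precisely its shape and final position can be certified in the Hausdorff metric. In the plane, every precision $\varepsilon$ above a constant multiple of $d$ is certified with $O(\varepsilon^{-1/2})$ probings, and both orders are optimal. For $n\ge3$ the best certified precision is $d^{2/(n-1)}$, up to a factor $\exp(O((\log\log(1/d))^2))$. Three is therefore the last dimension in which the error is nearly proportional to a single slip. If failure with probability $d$ is tolerated, and the motion does not anticipate the strategy's random choices, then precision $O(d\log^2(1/d))$ is attainable in every fixed dimension.**

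## I. Introduction

This paper is about learning the shape of a convex object that does not stay in place. The object is measured by line probing: a line with a chosen normal advances until it meets the object, and its position is recorded. In space the line becomes a hyperplane. Nothing clamps the object, so between readings it may slide and turn by a small unknown amount. A fine approximation takes many probings, and by the end the object may have moved much farther than the error one is prepared to accept. Is the attainable precision governed by one slip, or by the sum of all of them?

Geometric probing began with the exact reconstruction of polygons [5], and line and hyperplane probes were treated in [7], [11]. Lindenbaum and Bruckstein [12] replaced exact reconstruction by *certified approximation*, in which the readings must guarantee a Hausdorff error of at most $\varepsilon$. They showed that $O(\sqrt{L/\varepsilon}\log(L/\varepsilon))$ line probings suffice for a planar set of perimeter $L$, and that a disc needs $\Omega(\sqrt{L/\varepsilon})$. Richardson [15] removed the logarithm. Probes that also reveal the contact point are analyzed in [6], [16]. Inexact readings have been considered too, both with bounded errors [7], [10], [12] and with random ones [4], [14].

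In all of this work the readings refer to one fixed position of the object. One could regard the accumulated displacement as a reading error, but this is wasteful. An object of unit size may need order $\varepsilon^{-(n-1)/2}$ probings. With slips of size $d$, that approach cannot promise better than order $d^{2/(n+1)}$, which is $d^{2/3}$ in the plane and $d^{1/2}$ in three dimensions.

We determine the correct exponent in every dimension. In the plane the best certified precision has order $d$, and the number of probings has the same order as for a clamped object. For $n\ge3$ the best precision is $d^{2/(n-1)-o(1)}$. No smoothness or distinguished features of the object are assumed. For $n\ge4$ the polynomial loss comes from the demand for certainty, and it disappears when a small probability of failure is allowed.

Recovering shape and motion together is an established problem in robotics. Moll and Erdmann [13] treat smooth convex objects moving between tactile palms. Yu, Leonard and Rodriguez [20] and Suresh *et al.* [17] estimate the shape and pose of a pushed planar object with the help of a mechanical model. We know of no earlier worst-case bounds relating precision to arbitrary bounded slip. Our model resembles the evolving-data model of [2], where the input changes slightly after each query.

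Several of the ideas used below have precedents. Reference readings separate shape from motion in roundness metrology [19]. Isoperimetry is used to prove that a target can evade a search in [3]. Observing a convex set from a surrounding sphere is due to Dudley [8]. The principle that logarithmically many samples fix a pattern up to symmetry appears, in discrete settings, in [1], [18].

Section II gives the model and Section III the lower bound. The planar strategy follows in Section IV. Sections V and VI build the strategy for higher dimensions, and Section VII treats random probing.

## II. A Formal Definition of the Problem of Probing a Slipping Object

The dimension $n\ge2$ is fixed, and all implied constants depend only on $n$. Let $B(x,r)$ denote a closed ball, and let $B=B(0,1)$. A nonempty compact convex set $K$ has support function $h_K(u)=\max_{x\in K}x\cdot u$. The Hausdorff distance between two such sets is
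$$\delta^H(K,K')=\max_{|u|=1}|h_K(u)-h_{K'}(u)|.$$
If a known function $\tilde h$ is within $\eta$ of $h_K$ on the unit sphere, then
$$\{x: x\cdot u\le \tilde h(u)+\eta\ \text{ for all unit }u\} \tag{1}$$
contains $K$ and lies within distance $2\eta$ of it.

A *motion* is a map $gx=Ax+b$ with $A\in SO(n)$. Its size is $\|g\|=\max_{x\in B}|gx-x|$. Both $|b|$ and the operator norm of $A-I$ are at most $\|g\|$. Moreover,
$$\|g^{-1}\|=\|g\|,\qquad \|gg'\|\le\|g\|+\|g'\|,\qquad |gx-x|\le\max(1,|x|)\,\|g\|. \tag{2}$$

The unknown object is a nonempty compact convex set $S\subset B$. At time $t$ it occupies $S_t=g_tS$, where $g_0$ is the identity and the unknown motions $g_t$ satisfy
$$|g_tx-g_{t-1}x|\le d\qquad\text{for all }x\in B.$$
The bound $d>0$ is known. It follows that
$$\|g_s^{-1}g_t\|\le|t-s|d,\qquad \delta^H(S_s,S_t)\le|t-s|d. \tag{3}$$
The $t$th probing specifies a unit vector $u_t$ and returns $h_{S_t}(u_t)$, with an arbitrary error of at most $d$.

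*Definition:* A *strategy* is a deterministic rule that chooses each direction from the previous readings, stops at some time $T$, and returns a convex set $P$. It *certifies precision* $\varepsilon$ if $\delta^H(P,S_T)\le\varepsilon$ for all permitted objects, motions and reading errors. Let $\varepsilon_n(d)$ be the infimum of the precisions that can be certified, with no limit on the number of probings.

We count probings only, and make no claim about computing time.

## III. A Lower Bound on the Precision of a Certified Approximation

There are two obstructions. A translation can disguise a small change of size, and a slow rotation can keep a flat spot away from the probe indefinitely.

For the second we use the spherical isoperimetric inequality (see [9]) in the following form. If a closed subset of the sphere has at least the measure of a hemisphere, then its closed angular $d$-neighborhood has at least the measure of a cap of angular radius $\pi/2+d$.

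*Theorem 1:* Let $d\le1/n$. Then $\varepsilon_n(d)\ge d/2$, and for $n\ge3$,
$$\varepsilon_n(d)\ge\tfrac19\,d^{2/(n-1)}.$$
Both bounds hold even if the readings are exact and $P$ need only approximate some congruent copy of $S$.

*Proof:* If two objects can produce the same readings, then congruent copies of them are within $2\varepsilon$ of each other. Their minimal widths then differ by at most $4\varepsilon$.

Take the balls of radii $1$ and $1-d$. At time $t$, center the first at $-du_t/2$ and the second at $du_t/2$. These motions are permitted, and every reading is $1-d/2$ in both cases. Hence $4\varepsilon\ge2d$.

Now let $n\ge3$ and $\sigma=d^{1/(n-1)}$. Run the strategy on the stationary ball $B$, and let $u_1,\dots,u_T$ be its directions. Let $X_0$ be the unit sphere. Let $X_t$ consist of the points at angular distance at most $d$ from $X_{t-1}$ and at least $\sigma$ from $u_t$. These sets are closed.

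Normalize the measure so that a cap of angular radius $a$ has measure $\int_0^a\sin^{n-2}\theta\,d\theta$. Suppose that $X_{t-1}$ has at least the measure of a hemisphere. Then its neighborhood exceeds a hemisphere in measure by at least
$$\int_0^d\cos^{n-2}\theta\,d\theta\ge d/2.$$
The cap removed around $u_t$ has measure at most $\sigma^{n-1}/(n-1)\le d/2$. By induction, every $X_t$ has at least the measure of a hemisphere.

Working backward from a point of $X_T$, choose $p_t\in X_t$ with consecutive points at most $d$ apart. Consider the cut ball
$$S=\{x\in B:x\cdot p_0\le\cos\sigma\}.$$
At step $t$, rotate it in the plane of $p_{t-1}$ and $p_t$ so as to carry $p_{t-1}$ to $p_t$. This is a permitted motion. Since $u_t\cdot p_t\le\cos\sigma$, we have $u_t\in S_t$. Every reading is therefore $1$, just as for $B$. Comparing widths gives $4\varepsilon\ge1-\cos\sigma\ge\frac{11}{24}\sigma^2$, which proves the bound. ∎

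A stationary cut ball gives the familiar bound on the number of probings. Whenever $1-\cos\sigma>4\varepsilon$, the caps of radius $\sigma$ around $u_1,\dots,u_T$ must cover the sphere. Thus, for small $\varepsilon$, every strategy needs
$$\Omega(\varepsilon^{-(n-1)/2}) \tag{4}$$
probings in the worst case. For $n=2$ this is the order obtained in [12].

## IV. The Probing Strategy in the Plane

The strategy begins with a rough survey of the object, from which it selects three reference directions. Their readings need not determine the position, since the object may be nearly a disc. They do detect every small motion that appreciably changes the occupied set, and this is enough.

Let $m$ be a multiple of $8$, and put
$$\sigma=2\pi/m,\qquad \theta_i=i\sigma,\qquad u(\theta)=(\cos\theta,\sin\theta).$$
We assume that throughout the run
$$d\le\sigma^2,\qquad td\le\sigma/2. \tag{5}$$
This will be verified in the proof of Theorem 2.

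Write $f(\theta)=h_S(u(\theta))$, and let $f'$ be its right derivative. Then $|f'|\le1$. The function $f(\theta)+\theta^2/2$ is convex, being the supremum over $x\in S$ of the convex functions $x\cdot u(\theta)+\theta^2/2$. Hence $f'(\theta)+\theta$ is nondecreasing.

A *pose* is a pair $\xi=(\alpha,b)$, and we put $|\xi|=\max(|\alpha|,|b|)$. The motion $g_\xi$ rotates by $\alpha$ and then translates by $b$. The support function of $g_\xi S$ is
$$f_\xi(\theta)=f(\theta-\alpha)+b\cdot u(\theta).$$
By (5), $g_t$ has a pose $\xi_t=(\alpha_t,b_t)$ with $|\xi_t|\le\sigma$.

The *survey* probes the angles $\theta_0,\dots,\theta_m$ in order.

*Lemma 1:* From the survey one can compute angles $\beta_1,\beta_2,\beta_3$ and linear forms $\ell_1,\ell_2,\ell_3$ with the following properties.

(a) If $|\xi|\le\sigma$, then $f_\xi(\beta_j)=f(\beta_j)+\ell_j(\xi)+O(\sigma^2)$ for $j=1,2,3$.

(b) If $|\xi|,|\xi'|\le3\sigma$, then
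$$\max_\theta|f_\xi(\theta)-f_{\xi'}(\theta)|=O\big(\sigma^2+\max_j|\ell_j(\xi-\xi')|\big).$$

*Proof:* Let $\rho_0,\dots,\rho_m$ be the readings. Put $s_i=(\rho_{i+1}-\rho_i)/\sigma$ for $0\le i<m$, and extend this sequence periodically. If $\rho_i$ is read at time $t$, then (3) and (5) give
$$\rho_{i+1}-\rho_i=f(\theta_{i+1}-\alpha_t)-f(\theta_i-\alpha_t)+O(\sigma^2).$$
So $s_i$ is within $O(\sigma)$ of the mean of $f'$ over a subinterval of $[\theta_{i-1},\theta_{i+2}]$. In particular $s_i=O(1)$. Since $f'+\theta$ is nondecreasing,
$$s_{i-3}-O(\sigma)\le f'(\theta)\le s_{i+2}+O(\sigma)\qquad\text{on }I_i=[\theta_{i-1},\theta_{i+1}]. \tag{6}$$

Choose $i_1\in[0,m/8]$ and $i_2\in[m/4,3m/8]$, each minimizing $s_{i+2}-s_{i-3}$ in its range. The sum of these differences over either range telescopes to $O(1)$, so each minimum is at most $O(\sigma)$. The angle between $u(\theta_{i_1})$ and $u(\theta_{i_2})$ lies in $[\pi/4,3\pi/4]$. The vector $z$ defined by
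$$z\cdot u(\theta_{i_j})=s_{i_j+2},\qquad j=1,2,$$
therefore has length $O(1)$.

Put $F(\theta)=f'(\theta)-z\cdot u(\theta)$ and $F_i=s_i-z\cdot u(\theta_i)$. Then (6) also holds with $F,F_i$ in place of $f',s_i$, and
$$F=O(\sigma)\quad\text{on }I_{i_1}\cup I_{i_2}. \tag{7}$$

Let $M=F_p$ be a term of largest absolute value among the $F_i$. Set $i_3=p+3$ if $M\ge0$, and $i_3=p-2$ otherwise. In the first case $F_{i_3-3}=M\ge F_{i_3+2}$. In the second, $F_{i_3-3}\ge M=F_{i_3+2}$. Either way, (6) yields
$$F=M+O(\sigma)\ \text{ on }I_{i_3},\qquad |F|\le|M|+O(\sigma)\ \text{ everywhere}. \tag{8}$$

Define $\beta_j=\theta_{i_j}$ and
$$\ell_j(\alpha,b)=(b-\alpha z)\cdot u(\beta_j)\quad(j=1,2),\qquad \ell_3(\alpha,b)=(b-\alpha z)\cdot u(\beta_3)-\alpha M.$$
For $|\xi|,|\xi'|\le3\sigma$, put $w=b-b'-(\alpha-\alpha')z$. Then
$$f_\xi(\theta)-f_{\xi'}(\theta)=w\cdot u(\theta)-\int_{\alpha'}^{\alpha}F(\theta-s)\,ds+O(\sigma^2). \tag{9}$$
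Taking $\xi'=0$ and using (7) and (8) proves (a).

For (b), let $E=\max_j|\ell_j(\xi-\xi')|$. The first two forms give $|w|=O(E)$. The third then gives $|(\alpha-\alpha')M|=O(E)$. Substitute these bounds and (8) into (9). ∎

Immediately after the survey, probe the three reference angles $\beta_j$ and store the readings. Let $\tau$ be the time at which this ends. A *compensated probing* at an angle $\theta$ consists of the following steps.

1. Probe the three reference angles. Let $\Delta_j$ be the changes from the stored readings.
2. Among poses with $|\hat\xi|\le2\sigma$, choose $\hat\xi=(\hat\alpha,\hat b)$ minimizing $\max_j|\ell_j(\hat\xi)-\Delta_j|$.
3. Probe at $\theta+\hat\alpha$, and subtract $\hat b\cdot u(\theta+\hat\alpha)$ from the reading.

*Lemma 2:* There is an absolute constant $C_0$ such that a compensated probing returns $h_{S_\tau}(u(\theta))$ with error at most $\eta=C_0\sigma^2$. If it ends at time $t$, then also $\delta^H(S_t,g_{\hat\xi}S_\tau)\le\eta$.

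*Proof:* By (3) and Lemma 1(a), $\Delta_j=\ell_j(\xi_t-\xi_\tau)+O(\sigma^2)$. The pose $\xi_t-\xi_\tau$ is a candidate in step 2, so $\ell_j(\xi_t-\xi_\tau-\hat\xi)=O(\sigma^2)$. Lemma 1(b) gives $f_{\xi_t}=f_{\xi_\tau+\hat\xi}+O(\sigma^2)$ at all angles.

The support function of $g_{\hat\xi}S_\tau$ is
$$f(\theta-\hat\alpha-\alpha_\tau)+b_\tau\cdot u(\theta-\hat\alpha)+\hat b\cdot u(\theta)=f_{\xi_\tau+\hat\xi}(\theta)+O(\sigma^2).$$
This proves the second assertion. The first follows because step 3, applied to $g_{\hat\xi}S_\tau$ without reading error, returns exactly $h_{S_\tau}(u(\theta))$. ∎

It remains to approximate the fixed set $S_\tau$ from inexact readings.

> **The Planar Strategy**
>
> a. Make the survey and store the reference readings.
>
> b. Make compensated probings at $\theta_0,\dots,\theta_{m-1}$, with results $H_i$ (indices modulo $m$).
>
> c. Put $E_i=H_{i+2}-H_{i+1}-H_i+H_{i-1}+4\eta+4\sigma^2$. Divide $[\theta_i,\theta_{i+1}]$ into $k_i=1+\lfloor E_i/\sigma^2\rfloor$ equal parts, and make a compensated probing at each new division point.
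>
> d. Interpolate the results linearly in $\theta$ and form the set (1). Return its image under the last motion $g_{\hat\xi}$.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. If $n=2$, $0<\varepsilon\le1$ and $d\le c\varepsilon$, then the planar strategy, with a suitable $m$, certifies precision $\varepsilon$ using $O(\varepsilon^{-1/2})$ probings.

*Proof:* Since $S_\tau\subset2B$, the function $G(\theta)=h_{S_\tau}(u(\theta))+\theta^2$ is convex. Its slopes inside $[\theta_i,\theta_{i+1}]$ lie between the slopes of the two neighboring chords. They therefore vary by at most
$$\frac{G(\theta_{i+2})-G(\theta_{i+1})-G(\theta_i)+G(\theta_{i-1})}{\sigma}\le\frac{E_i}{\sigma}.$$
In particular $E_i\ge0$. The terms $H_i$ cancel in $\sum E_i$, so $\sum E_i=O(m\sigma^2)$ and $\sum k_i=O(m)$. Thus, provided (5) holds to the end of step b, the whole run takes at most $C_1m$ probings, with $C_1$ an absolute constant.

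On each part created in step c, $G$ differs from its linear interpolant by at most $(\sigma/k_i)(E_i/\sigma)\le\sigma^2$. The same bound holds for $\theta^2$. The interpolated results are therefore within $\eta+2\sigma^2$ of the support function of $S_\tau$. By (1) and Lemma 2, the returned set is within $O(\sigma^2)$ of $S_T$.

Choose $m=O(\varepsilon^{-1/2})$ so that this error is at most $\varepsilon$. For a sufficiently small absolute $c$, the hypothesis $d\le c\varepsilon$ then gives $d\le\sigma^2$ and $C_1md\le\sigma/2$. This verifies (5). ∎

## V. Viewing Small Parts of an Object in Space

In the plane, the total rotation during the run was no larger than the spacing of the survey. In higher dimensions, near the bound of Theorem 1, it can be far larger, and linearization no longer suffices. We instead take small pictures quickly and join them into larger ones. This section supplies the smallest pictures and a counting lemma needed for the joining.

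Let $n\ge3$, let $\sigma$ be sufficiently small in terms of $n$, and put
$$\lambda=\log_2(1/\sigma),\qquad k=\lceil3n(n+1)\lambda\rceil.$$
We only use times $t\le1/d$, at which $S_t\subset2B$. Let $\Sigma$ be the sphere of radius $4$ about the origin, and let $\phi_t(x)=\operatorname{dist}(x,S_t)$.

*Definition:* Let $0<r\le1$. An *$(r,\eta,T)$-viewer* is a deterministic probing procedure that receives at most $k$ points of $\Sigma$. When started at any time $s$ with $(s+T)d\le1$, it stops at a time $t\le s+T$. It returns a function $\psi$, called a *picture*, with $|\psi-\phi_t|\le\eta$ on the balls of radius $r$ about the given points.

Note that all the balls in one picture show the object at the same instant.

*Lemma 3:* If $d\le\sigma^2\lambda^{-2n-1}$, there is a $(\sigma,O(\sigma^2),O(\lambda^{n+1}))$-viewer.

*Proof:* Consider first a concave, $O(1)$-Lipschitz function on $[-7,7]$ whose values can be read with error $e$. Read it at the two trisection points $p<q$. If the reading at $p$ is at least that at $q$, discard the part to the right of $q$. Otherwise discard the part to the left of $p$. By concavity, this lowers the maximum by at most $2e$. Repeating $O(\lambda)$ times gives the maximum value with error $O(\lambda e+\sigma^3)$.

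Maximizing over some of the coordinates preserves concavity and the Lipschitz bound. Nesting this search $n$ times therefore gives the maximum of such a function on $[-7,7]^n$. It takes $O(\lambda^n)$ evaluations and has error $O(\lambda^n(e+\sigma^3))$.

Let $s$ be the starting time, and let $\pi(y)$ be the point of $S_s$ nearest to $y$. For $|y|\le5$,
$$\tfrac12\phi_s(y)^2=\max_{u\in[-7,7]^n}\big(y\cdot u-h_{S_s}(u)-\tfrac12|u|^2\big), \tag{10}$$
and the maximum is attained at $u=y-\pi(y)$. The expression being maximized is concave and $O(1)$-Lipschitz. By homogeneity of $h_{S_s}$, one probing evaluates it.

Compute (10) at each given point $y$ and at $y+\sigma e_1,\dots,y+\sigma e_n$, where the $e_i$ are the coordinate vectors. This takes $O(\lambda^{n+1})$ probings in all. By (3) we may take $e=O(\lambda^{n+1}d)$, so each computed value has error $O(\sigma^2)$.

The gradient $y-\pi(y)$ of $\phi_s^2/2$ is 1-Lipschitz. Affine interpolation thus determines $\phi_s^2/2$ within $O(\sigma^2)$ on $B(y,\sigma)$. Since $\phi_s\ge1$ there, it determines $\phi_s$ to the same order. Finally, $|\phi_t-\phi_s|\le(t-s)d=O(\sigma^2)$ at the stopping time $t$. ∎

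Pictures will be aligned by means of parts common to all of them, called anchors. A new anchor is needed whenever some motion nearly preserves the present anchors but visibly changes another part. The next lemma shows that this happens fewer than $k$ times.

*Lemma 4:* Let $\phi$ be 1-Lipschitz on $R^n$, let $\eta\ge\sigma^2$, and let $0<\kappa\le1/k$. There are no points $x_1,\dots,x_k\in5B$ and motions $\nu_1,\dots,\nu_k$ of size at most $\kappa$ such that
$$|\phi(\nu_jx_j)-\phi(x_j)|\ge12k\eta\quad\text{for all }j, \tag{11}$$
$$|\phi(\nu_jx)-\phi(x)|\le6\eta\quad\text{whenever }i<j\text{ and }|x-x_i|\le5k\kappa. \tag{12}$$

*Proof:* Suppose they exist. For $a\in\{0,1\}^k$ put $\Pi_a=\nu_k^{a_k}\cdots\nu_1^{a_1}$. By (2), $\|\Pi_a\|\le1$.

Let $a\ne a'$, and let $i$ be the first index at which they differ. Let $x\in10B$ be the point carried to $x_i$ by the common factor $\nu_{i-1}^{a_{i-1}}\cdots\nu_1^{a_1}$. All the points $\nu_j^{a_j}\cdots\nu_i^{a_i}x_i$, $j\ge i$, lie within $5k\kappa$ of $x_i$. Repeated use of (12) gives
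$$|\phi(\Pi_ax)-\phi(\nu_i^{a_i}x_i)|\le6(k-1)\eta,$$
and likewise for $a'$. By (11) and the Lipschitz condition, $|\Pi_ax-\Pi_{a'}x|\ge12\eta$.

The coefficient vectors of the $2^k$ affine maps $\Pi_a$ are therefore pairwise at least $\sigma^2$ apart. They lie in a bounded subset of $R^{n(n+1)}$, so $2^k=O(\sigma^{-2n(n+1)})$. For small $\sigma$ this contradicts $2^k\ge\sigma^{-3n(n+1)}$. ∎

## VI. An Upper Bound on the Certified Precision in Three or More Dimensions

We now enlarge the radius of a viewer. The object may move by much more than the error of the pictures while they are being joined. It only has to move by less than their radius, with a logarithmic margin.

*Lemma 5:* There is a constant $C$ with the following property. Suppose an $(r,\eta,T)$-viewer exists, with $\eta\ge\sigma^2$. Let $r\le R\le1$ and
$$T'=C\lambda^2(R/r)^{n-1}T.$$
If $dT'\le r/\lambda^2$, then an $(R,30k\eta,T')$-viewer exists.

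*Proof:* Let $y_i$ be the given points, and put $\Omega=\Sigma\cap\bigcup_iB(y_i,3R)$. Cover $\Omega$ by $N=O(k(R/r)^{n-1})$ balls $B(z,r/8)$ with $z\in\Sigma$. Call their centers *sites*. Choose $C$ so that $kNT\le T'$.

Let $s$ be the starting time, with $(s+T')d\le1$, and put $\delta=2dT'$. By (2) and (3),
$$\|g_tg_{t'}^{-1}\|\le\delta\qquad\text{for }s\le t,t'\le s+T'.$$
Since $k\delta=O(r/\lambda)$, we may assume $k\delta\le r/200$. In particular, a motion of size at most $2\delta$ moves points of $5B$ by at most $r/20$. This keeps every picture below within its domain of validity.

> **The Joining Procedure**
>
> Start with an empty list $\mathcal A$ of anchors. In one *pass*, take the sites $z$ in turn, and apply the given viewer to $\mathcal A\cup\{z\}$ to obtain a picture $\psi_z$.
>
> The site *fails* if some motion $\nu$ with $\|\nu\|\le2\delta$ satisfies both
>
> (A) $|\psi_z(\nu x)-\psi_z(x)|\le4\eta$ for all $x$ within $r/2$ of an anchor;
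>
> (B) $|\psi_z(\nu x)-\psi_z(x)|>14k\eta$ for some $x\in B(z,r/4)$.
>
> When a site fails, append it to $\mathcal A$ and begin a new pass. Stop when a pass ends without failure.

*The procedure stops within $k$ passes.* Suppose that each of the first $k$ passes has a failure. These passes take at most $T'$ probings, and each call of the viewer involves at most $k$ points. Let the $j$th failure occur at time $t$, with motion $\nu$ and with the point $x$ in (B). Put
$$\gamma_j=g_tg_s^{-1},\qquad \nu_j=\gamma_j^{-1}\nu\gamma_j,\qquad x_j=\gamma_j^{-1}x.$$
Then $\|\nu_j\|\le4\delta$, $x_j\in5B$ and $\phi_t\circ\gamma_j=\phi_s$. Condition (B) gives (11) for $\phi=\phi_s$.

If $i<j$ and $|x'-x_i|\le20k\delta$, then $\gamma_jx'$ is within $r/4+30k\delta\le r/2$ of the $i$th anchor. Condition (A) therefore gives (12) with $\kappa=4\delta$. This contradicts Lemma 4.

*The last pass determines the distance function on $\Omega$.* Let $t^*$ be the stopping time and $\psi^*$ the last picture. Fix a site $z$, whose picture in the last pass was completed at time $t$. The unknown motion $\gamma=g_tg_{t^*}^{-1}$ has size at most $\delta$ and satisfies $\phi_t\circ\gamma=\phi_{t^*}$.

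Choose any motion $\mu$ of size at most $\delta$ such that
$$|\psi_z(\mu x)-\psi^*(x)|\le2\eta\quad\text{for all }x\text{ within }3r/4\text{ of an anchor}. \tag{13}$$
One exists, because $\gamma$ qualifies. Since both $\mu$ and $\gamma$ satisfy (13), the motion $\nu=\mu\gamma^{-1}$ satisfies (A). The site did not fail, so $\nu$ does not satisfy (B).

For $x\in B(z,r/8)$ we have $\gamma x\in B(z,r/4)$, and hence
$$|\psi_z(\mu x)-\phi_{t^*}(x)|\le|\psi_z(\nu\gamma x)-\psi_z(\gamma x)|+\eta\le15k\eta.$$
Thus $\phi_{t^*}$ is known within $15k\eta$ on $\Omega$.

*The estimate extends off the sphere.* Choose a compact convex set $P\subset2B$ whose distance function is within $15k\eta$ of these estimates on $\Omega$. One exists, because $S_{t^*}$ qualifies. Return the picture $\operatorname{dist}(\cdot,P)$.

Let $K,K'$ be $P,S_{t^*}$ in either order, and put $D=\operatorname{dist}(\cdot,K')-\operatorname{dist}(\cdot,K)$. Then $|D|\le30k\eta$ on $\Omega$. Given $x\in B(y_i,R)$, consider the ray that starts at the point of $K$ nearest to $x$ and passes through $x$. Along it the distance to $K$ grows at unit rate, so $D$ is nonincreasing.

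The ray starts in $2B$. At its points of norm at least $3$, the norm therefore grows at rate at least $\sqrt{1-4/9}>1/2$. So the ray meets $\Sigma$ at a point $x'$ with $|x'-x|\le2R$, and $x'\in\Omega$. If $|x|\ge4$, then $D(x)\le D(x')\le30k\eta$. If $|x|<4$, then $D(x)\ge D(x')\ge-30k\eta$. In either case, exchanging $K$ and $K'$ bounds $D(x)$ from the other side. ∎

*Theorem 3:* For each $n\ge3$ there is a constant $C_n$ with the following property. Put
$$Q(\varepsilon)=\exp\big(C_n(\log\log(1/\varepsilon))^2\big).$$
If $\varepsilon$ is sufficiently small and $d\le\varepsilon^{(n-1)/2}/Q(\varepsilon)$, then some strategy certifies precision $\varepsilon$ using at most $Q(\varepsilon)\,\varepsilon^{-(n-1)/2}$ probings.

*Proof:* Put $\Lambda=\lambda^{2n+1}$ and $J=\lceil\log_2\lambda\rceil$. For $0\le j\le J$ define
$$r_j=\sigma^{2^{-j}},\qquad \eta_j=\Lambda^{j+1}\sigma^2,\qquad T_j=\Lambda^{j+1}(r_j/\sigma)^{n-1}.$$
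Assume that
$$d\le\sigma^{n-1}\Lambda^{-J-2}. \tag{14}$$
Lemma 3 gives an $(r_0,\eta_0,T_0)$-viewer. For $1\le j\le J$, since $n\ge3$,
$$dT_j\le r_j^{\,n-1}/\Lambda\le r_j^2/\Lambda\le r_{j-1}/\lambda^2.$$
Also $\Lambda\ge\max(C\lambda^2,30k)$ for small $\sigma$. By induction, Lemma 5 gives an $(r_j,\eta_j,T_j)$-viewer for every $j\le J$.

We have $dT_J\le1$ and $r_J\ge1/2$. For small $\sigma$, at most $k$ balls of radius $r_J$ centered on $\Sigma$ cover $\Sigma$. Apply the last viewer to their centers, starting at time $0$, and let $t$ be its stopping time. Return any compact convex $P\subset2B$ whose distance function is within $\eta_J$ of the picture on $\Sigma$.

Let $K,K'$ be $P,S_t$ in either order, and let $u$ be a unit vector. Take $p\in K$ with $p\cdot u=h_K(u)$, and choose $a>0$ so that $x=p+au\in\Sigma$. Then
$$\operatorname{dist}(x,K)=a,\qquad \operatorname{dist}(x,K')\ge a+h_K(u)-h_{K'}(u).$$
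It follows that $\delta^H(P,S_t)\le2\eta_J$.

It remains to choose $\sigma$. Put $q=\exp(C'(\log\log(1/\varepsilon))^2)$ and $\sigma^2=\varepsilon/q$. For small $\varepsilon$ we have $\lambda\le\log_2(1/\varepsilon)$. Since $\Lambda^{J+2}=\exp(O((\log\lambda)^2))$, a large enough constant $C'$ gives $2\Lambda^{J+2}\le q$. Then $2\eta_J\le\varepsilon$. With $Q(\varepsilon)=q^{(n+1)/2}$, the hypothesis on $d$ implies (14), and $T_J\le Q(\varepsilon)\varepsilon^{-(n-1)/2}$. ∎

## VII. Probing with a Small Probability of Failure

The flat spot of Theorem 1 escapes because the directions of a deterministic strategy can be foreseen. In this section the strategy makes random choices. The slips and reading errors may depend on all choices made so far, but not on future ones.

*Theorem 4:* For fixed $n\ge2$ and sufficiently small $d$, there is a randomized strategy that uses $d^{-O(1)}$ probings and, with probability at least $1-d$, returns a set $P$ with
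$$\delta^H(P,S_T)=O(d\log^2(1/d)).$$

*Proof:* In this proof put $k=\lceil2n^2\log_2(1/d)\rceil$ and $\eta=(1+\sqrt n)(n+k+1)d$. For $\omega\in SO(n)$ and a unit vector $y$, define
$$H_\omega(y)=h_{\omega S}(y)-\sum_{i=1}^n(y\cdot e_i)\,h_{\omega S}(e_i).$$
This expression is unaffected by translating the object. It is $(1+\sqrt n)$-Lipschitz in $y$, and also in $\omega$ for the operator norm.

A *trial* on a set $Y$ of at most $k$ directions draws a uniformly random rotation $U$. It probes in the directions $Ue_1,\dots,Ue_n$ and $Uy$, $y\in Y$, with readings $\rho(e_i)$ and $\rho(y)$. Its *record* is the function
$$y\mapsto\rho(y)-\sum_i(y\cdot e_i)\rho(e_i),\qquad y\in Y.$$
Suppose the object occupies $AS+b$ just before the draw, and put $\omega=U^{-1}A$. By (3), the record is within $\eta$ of $H_\omega$ on $Y$. Conditionally on the past, $\omega$ is uniformly distributed.

A *batch* consists of $\lceil d^{-n^2-1}\rceil$ trials on the same set. Call it *full* if every rotation is within $d$ of one of its rotations $\omega$. The group $SO(n)$ is covered by $O(d^{-n^2})$ balls of radius $d/2$, each of measure $\Omega(d^{n^2})$. A batch therefore fails to be full with probability $e^{-\Omega(1/d)}$. We shall use $d^{-O(1)}$ batches, so all are full with probability at least $1-d$. Assume that they are. Then, in each batch, every $H_\omega$ is within $2\eta$ of some record.

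A *pattern* is a set $W$ of directions together with a record $v$ on it. A rotation $\omega$ *matches* the pattern if $|H_\omega-v|\le4\eta$ on $W$. The rotation that produced $v$ is one match.

Fix a $d$-net of the unit sphere with $O(d^{-(n-1)})$ points. To examine a pattern, take a batch on $W\cup\{y\}$ for every $y$ in the net. Keep the records that are within $6\eta$ of $v$ on $W$. There are two cases.

* For some $y$, two kept records differ at $y$ by more than $12k\eta$. These two records become the children of the pattern.
* There is no such $y$. Call the pattern *decisive*. For each $y$ in the net, every match is within $2\eta$ of a kept record. Any one kept record thus gives $H_\omega(y)$, for all matches $\omega$, with error at most $(12k+2)\eta$.

Starting from the empty pattern, examine the resulting binary tree at depths $0,\dots,k-1$. We claim that some pattern is decisive. Otherwise there are $2^k$ patterns at depth $k$. Take two of them, produced by rotations $\omega$ and $\omega'$, and let $y$ be the direction at which their ancestors split. The value at $y$ changes by at most $6\eta$ in each later generation, so
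$$|H_\omega(y)-H_{\omega'}(y)|>12k\eta-12(k-1)\eta-2\eta>\eta.$$
The $2^k$ rotations are therefore pairwise more than $d$ apart. This gives $2^k=O(d^{-n^2})$, contrary to the choice of $k$.

Let $(W,v)$ be decisive. Begin one more batch on $W$, and stop as soon as a record is within $3\eta$ of $v$. This must happen if the completed batch would be full. The rotation $\omega$ of that trial is a match, so $H_\omega$ is known within $O(k\eta)$ on the net, and hence on the whole sphere. With the $U$ and the readings of that trial,
$$h_{S_T}(Uy)=H_\omega(y)+\sum_i(y\cdot e_i)\rho(e_i)+O(\eta)$$
for all unit $y$. Now (1) gives a set $P$ with error $O(k\eta)=O(d\log^2(1/d))$. ∎

## VIII. Discussion

Theorems 1 and 2 settle the order of the precision in the plane. For $n\ge3$, apply Theorem 3 with $\varepsilon=(d\,Q(d))^{2/(n-1)}$. As $d\to0$ we obtain
$$\varepsilon_2(d)=\Theta(d),$$
$$\tfrac19\,d^{2/(n-1)}\le\varepsilon_n(d)\le d^{2/(n-1)}\exp\big(O((\log\log(1/d))^2)\big)\qquad(n\ge3).$$
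By (4), the number of probings is optimal up to a constant factor in the plane, and up to a factor $O(Q(\varepsilon))$ in higher dimensions.

Two requirements explain these bounds. A single slip must be smaller than the desired precision. Also, the object must not be able to turn through a large angle during the $\varepsilon^{-(n-1)/2}$ probings needed to inspect it once. The first requirement governs the plane and the second governs dimensions four and higher. In three dimensions they coincide.

We have not determined whether the factor $Q$ can be replaced by a constant. In particular, it remains open whether $\varepsilon_3(d)=O(d)$. Our proof loses a power of a logarithm at each of about $\log\log(1/\varepsilon)$ levels of joining, so an improvement would have to keep these losses from multiplying. It would also be useful to implement the joining procedure efficiently, and to learn how the lower bound changes when the slips must obey a law of friction.
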